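# ∃ℝ-Completeness and the Limits of Discretization of the Proportional $(r|X_p)$-Medianoid Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $(r|X_p)$-medianoid problem with quality criteria, an entering firm chooses the locations of $r$ facilities on a network together with their attractiveness levels. If distance acts through a concave function, the locations can be restricted to the nodes. This paper shows that, under proportional preferences and economies of scale, there is an inherent obstacle to a similar result for the attractiveness levels.

Take the distance function $1+d$, any fixed attractiveness interval, and any fixed cost $c_0+c_1a+c_2a^\theta/\theta$, with rational parameters, $c_1\ge0$, $c_2>0$ and $0<|\theta|<1$. Deciding whether the profit can exceed a given value is then complete for the existential theory of the reals ($\exists\mathbb R$), even if the locations are given. For $c_1=0$ both ends of this range are sharp: if $\theta\le-1$ the two extreme levels suffice, and if $\theta\ge1$ the attractiveness problem is a concave maximization.

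The pure location problem with distance function $(1+d)^\beta$ is also proved $\exists\mathbb R$-complete for every rational $\beta>1$, when the levels of the existing facilities are part of the input. The hardness results concern exact optimization, with data in binary and an unbounded number of facilities.

**Key Words:** Competitive location, medianoid, attractiveness, finite dominating set, existential theory of the reals.

**AMS subject classification:** 90B85, 90C60, 68Q17.

## 1 Introduction

Network location theory has relied on discretization since Hakimi (1964) showed that medians can be found among the nodes. One identifies a finite dominating set, that is, a list of candidates containing an optimal solution, and then solves a combinatorial problem (Hooker, Garfinkel and Chen (1991)). For the $(r|X_p)$-medianoid problem of Hakimi (1983), results of this kind were given by Hakimi (1990). Peeters and Plastria (1998) obtained them for the model of Huff (1964), in which a facility of attractiveness $a$ at distance $d$ exerts the attraction $a/f(d)$. Node optimality holds when $f$ is concave.

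Suárez-Vega, Santos-Peñate and Dorta-González (2004) made the attractiveness a decision variable with cost $F(a)$. For binary preferences they discretized each group of variables when the other is given. For partially binary and proportional preferences they discretized only the locations, and approximated the attractiveness levels by branch and bound. In their experiments, with $F(a)=a+2\sqrt[3]a$ on $[0.9,9]$, the proportional case was by far the slowest.

Other work on location and design avoids this difficulty in various ways. Plastria and Carrizosa (2004) treat one facility in the plane under binary preferences. Aboolian, Berman and Krass (2007) start from a finite list of designs, and Küçükaydın, Aras and Altınel (2011) use linear attractiveness costs. A similar difficulty affects the locations when $f$ is not concave, as with squared distances, and global optimization is then used (Blanquero, Carrizosa, G.-Tóth and Nogales-Gómez (2016)). He, Cheng and Dong (2026) classify related planar models by the concavity of the objective. The known lower bounds, beginning with Hakimi (1983), are of NP-hardness type. They do not bear on discretization, since the discrete problems are already NP-hard.

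The appropriate tool is the class $\exists\mathbb R$ of problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. The complements of these problems form $\forall\mathbb R$. It is known that $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$, and the first inclusion is generally believed to be strict (see Schaefer, Cardinal and Miltzow (2024)). If a problem has a finite dominating set, even an exponentially large one, whose members can be written down and tested in polynomial time, then it lies in NP. So $\exists\mathbb R$-hardness excludes such a set, and any polynomial-time reformulation as a mixed integer linear program, unless $\mathrm{NP}=\exists\mathbb R$. Abrahamsen, Adamaszek and Miltzow (2022) used this argument for the art gallery problem. No earlier result of this kind for network location is known to the author.

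In this paper two $\exists\mathbb R$-completeness theorems are proved for proportional preferences. Table 1 places them among the cases that can be discretized or are concave. The first covers the cost function and interval used by Suárez-Vega et al. (2004).

| Variables | Assumptions | Result |
|---|---|---|
| Locations and levels | $f$ concave, $c_1=0$, $\theta\le-1$ | Nodes and extreme levels suffice (Proposition 3.2) |
| Levels, with or without locations | $f(d)=1+d$, $-1<\theta<1$, $\theta\ne0$ | $\exists\mathbb R$-complete (Theorem 5.1) |
| Levels | $\theta\ge1$ | Concave maximization (known) |
| Locations | $f(d)=(1+d)^\beta$, $0<\beta\le1$ | Nodes suffice (known) |
| Locations | $f(d)=(1+d)^\beta$, $\beta>1$, existing levels in the input | $\exists\mathbb R$-complete (Theorem 6.1) |

Table 1: *Proportional preferences, with rational parameters and cost $c_0+c_1a+c_2a^\theta/\theta$, $c_1\ge0$, $c_2>0$.*

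An unconditional separation between two choice rules also follows. In the setting of the second row, partially binary problems always have optimal levels defined by polynomials of polynomial size. Proportional problems may need polynomials of exponential size (Proposition 3.3 and Corollary 5.4).

Reductions for $\exists\mathbb R$ usually simulate equations by exact constraints. Here no constraint links two facilities, and every customer responds to all of them. Instead, the demands are chosen so that the profit has a very degenerate critical point, whose global optimality depends on the sign of a prescribed quartic form. Quartic forms were used by Murty and Kabadi (1987) to show that testing local optimality is NP-hard.

Section 2 states the model and section 3 gives the positive results. Section 4 collects facts about quartic forms. The two theorems are proved in sections 5 and 6, and section 7 discusses their scope.

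## 2 The model

Let $N(V,E)$ be a connected network with shortest path distance $d$ and demands $w(v)\ge0$. There are $p\ge1$ existing facilities at $X_p=(x_1,\dots,x_p)$, with attractiveness levels $b_1,\dots,b_p>0$. The entering firm chooses locations $Y_r=(y_1,\dots,y_r)$, at nodes or inside edges, and levels $A_r=(a_1,\dots,a_r)\in[I,S]^r$, where $0<I<S$. The distance function $f$ and the cost function $F$ are positive, continuous and non-decreasing. Under *proportional preferences*, put

$$U_v=\sum_{j=1}^r\frac{a_j}{f(d(v,y_j))},\qquad K_v=\sum_{j=1}^p\frac{b_j}{f(d(v,x_j))}.$$

Under *partially binary preferences* both sums are replaced by maxima. The profit is

$$W=\sum_{v\in V}w(v)\frac{U_v}{K_v+U_v}-\sum_{j=1}^rF(a_j).$$

Maximizing $W$ is equivalent to minimizing the *loss*

$$\Phi=\sum_{v\in V}w(v)-W=\sum_{j=1}^rF(a_j)+\sum_{v\in V}w(v)\frac{K_v}{K_v+U_v}.$$

The costs of main interest are

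$$F(a)=c_0+c_1a+c_2\frac{a^\theta}{\theta},\qquad c_1\ge0,\quad c_2>0,\quad\theta\ne0,\tag{2.1}$$

with rational parameters.

**Assumption 2.1.** In statements about complexity, $f$, $F$ and the rationals $I,S$ are fixed. The remaining data are rational and written in binary, and $r\le|V|$.

**Definition 2.1.** The *threshold problem* asks whether some solution has profit greater than a given rational number. The *(local) optimality problem* asks whether a given rational solution is (locally) optimal.

For costs (2.1) and $f(d)=(1+d)^\beta$ with $\beta$ rational, the threshold problem belongs to $\exists\mathbb R$. Indeed, the edge containing $y_j$ is selected by a disjunction, and on that edge $d(v,y_j)$ is the minimum of two affine functions. Quotients and rational powers are expressed with auxiliary variables. In the same way, the optimality problem belongs to $\forall\mathbb R$.

## 3 Discretization results

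The first proposition is known (Hakimi (1990), Peeters and Plastria (1998), Suárez-Vega et al. (2004)). Its proof is recalled because it also applies to the attractiveness levels.

**Proposition 3.1.** *Let $f$ be concave. Under either choice rule, the facilities of any solution can be moved to nodes, keeping their levels, without decreasing the profit.*

*Proof.* Fix all facilities except $j$, and let $\varphi=f(d(v,y_j))/a_j$. For some constant $C\ge0$, the share lost at $v$ is

$$\frac{K_v\varphi}{1+(K_v+C)\varphi}\qquad\text{or}\qquad\min\Big\{\frac{K_v}{K_v+C},\frac{K_v\varphi}{1+K_v\varphi}\Big\},$$

according to the rule. Both are concave and non-decreasing in $\varphi$, and $\varphi$ is concave along an edge. Hence $\Phi$ attains its minimum over the edge at an end. □

**Proposition 3.2.** *Let $f$ be concave and suppose that*

$$F(a)\ge F(I)+\big(F(S)-F(I)\big)\frac{1/I-1/a}{1/I-1/S}\qquad\text{for all }a\in[I,S].\tag{3.1}$$

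*Under either choice rule there is an optimal solution with $Y_r\in V^r$ and $A_r\in\{I,S\}^r$. If (3.1) fails, this conclusion fails for some instance with $f(d)=1+d$.*

*Proof.* By the preceding formulas the lost demand is concave in $1/a_j$, so it lies above its chord in that variable. Condition (3.1) says the same about the cost. Thus each $a_j$ can be replaced by $I$ or $S$ without increasing $\Phi$, and Proposition 3.1 applies.

If (3.1) fails, then $c=(F(S)-F(I))/(1/I-1/S)$ is positive. Take $r=p=1$ and one demand node $v$, with $w(v)=c/K_v$. The best location is $v$. As the existing facility recedes, the loss converges uniformly to $F(a)+c/a$. This function has equal values at $I$ and $S$ and a smaller value between them. □

Condition (3.1) holds for (2.1) when $c_1=0$ and $\theta\le-1$, since $F$ is then concave in $1/a$. For $f(d)=1+d$ the threshold problem is then in NP, because the candidate profits lie in a fixed number field.

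When $\theta\ge1$ and the locations are given, the proportional profit is concave in $A_r$ (see Proposition 5.2 of Suárez-Vega et al. (2004)). A point satisfying the first order conditions then certifies a negative answer to the threshold problem. For $f(d)=1+d$ that problem therefore lies in $\exists\mathbb R\cap\forall\mathbb R$.

For the remaining exponents, partially binary problems still have solutions with short descriptions.

**Proposition 3.3.** *Let $f(d)=1+d$ and let $F$ be given by (2.1) with $0<|\theta|<1$. Under partially binary preferences there is an optimal solution at nodes in which each $a_j$ is a root of a non-zero integer polynomial whose degree and coefficient length are polynomial in the input size.*

*Proof.* Take an optimal solution at nodes and assign each node to a most attractive new facility. Let $V_j$ be the set assigned to $j$, and put $k_v=K_vf(d(v,y_j))>0$ for $v\in V_j$. Keeping the assignment fixed never overestimates the profit, so $a_j$ maximizes $\sum_{v\in V_j}w(v)a/(a+k_v)-F(a)$. Write $\theta=m/q$ with $q>0$. Either $a_j\in\{I,S\}$, or $a_j$ satisfies

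$$a^{q-m}\Big(\sum_{v\in V_j}\frac{w(v)k_v}{(a+k_v)^2}-c_1\Big)^q=c_2^q.$$

This equation fails at $a=0$, so clearing denominators gives the required polynomial. □

## 4 Quartic forms

Two published results are used.

1. It is $\exists\mathbb R$-complete to decide whether a system of equations of the types $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al. (2022)).
2. Consider an integer polynomial of degree at most four on an integer box in $\mathbb R^k$, $k\ge2$, with coefficients and bounds at most $H$ in absolute value. If its minimum is positive, it is at least $(2^{4-k/2}\max\{H,6k\}4^k)^{-k8^k}$ (a special case of Theorem 1 of Jeronimo, Perrucci and Tsigaridas (2013)).

The next two lemmas combine repeated squaring with this gap bound. The technique is standard (see Schaefer and Štefankovič (2017)), and no novelty is claimed for them.

**Lemma 4.1.** *An integer polynomial $C_n$ of degree four with $-2^{-2^n}\le\inf C_n<0$ can be computed in time polynomial in $n$.*

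*Proof.* Let $e\geq0$ be given by $e^2=(t_0-\frac12)^2+\sum_{i=1}^n(t_i-t_{i-1}^2)^2$, and put

$$C_n=2\cdot4^{n+1}\Big[e^2+\Big(s^2+\sum_{i=0}^nt_i^2-1\Big)^2\Big]-t_n^2.$$

Let $\tau_i=2^{-2^i}$. The bracket vanishes for $t_i=\tau_i$ and a suitable $s$, so $\inf C_n<0$.

If $\sum t_i^2\ge2$, the bracket is at least $\frac12\sum t_i^2$, and $C_n\ge0$. Otherwise $|t_0-\tau_0|\le e$ and $|t_i-\tau_i|\le e+2|t_{i-1}-\tau_{i-1}|$, whence $|t_n-\tau_n|\le2^{n+1}e$. Then $t_n^2\le2\tau_n^2+2\cdot4^{n+1}e^2$, and $C_n\ge-2\tau_n^2\ge-\tau_n$. □

**Lemma 4.2.** *Deciding whether an integer quartic form takes a negative value is $\exists\mathbb R$-hard.*

*Proof.* Take a system as in result 1, and express the range of each variable $x_i$ by the equation $(4x_i-5)^2+s_i^2=9$. Let $Q$ be the sum of the squared residuals of all the equations. Then $Q\ge1$ whenever some variable lies outside $[-4,4]$.

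By result 2, one can compute an $n$, polynomial in the size of the system, such that $Q\ge2^{-2^n}$ everywhere if the system has no solution. Hence $Q+C_n$, in disjoint sets of variables, takes a negative value exactly when the system is solvable. The same holds for its homogenization of degree four. □

The Euclidean norm is denoted by $|\cdot|$ and the vector of ones by $\mathbf 1$.

**Lemma 4.3.** *Let $r=16m^4$. One can construct in polynomial time an integer linear map $\Lambda:\mathbb R^m\to\mathbb R^r$, with $|\Lambda x|\ge|x|$, whose image $L$ has the following properties.*

*(a) Every quartic form $Q$ on $L$ can be written as $Q(u)=\sum_j\lambda_j(Q)u_j^4$, where each $\lambda_j(Q)$ is zero or $\pm1/384$ times a specified coefficient of $Q\circ\Lambda$.*

*(b) For $u\in L$, $\ \sum_ju_j=\sum_ju_j^3=\sum_j\lambda_j(Q)u_j^3=0$.*

*(c) The non-zero space $Z=(L+\mathbb R\mathbf 1)^\perp$ has a rational basis $\mathcal Z\subset[-\frac14,\frac14]^r$, computable in polynomial time, such that $-z$ is a rearrangement of $z$ for each $z\in\mathcal Z$.*

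*Proof.* Index the coordinates by $j=(i,\sigma)\in\{1,\dots,m\}^4\times\{\pm1\}^4$, and put $(\Lambda x)_j=\sum_{l=1}^4\sigma_lx_{i_l}$. Each $4x_i$ occurs as a coordinate, so $|\Lambda x|\ge|x|$. Part (a) follows from the polarization identity

$$384\,x_{i_1}x_{i_2}x_{i_3}x_{i_4}=\sum_\sigma\sigma_1\sigma_2\sigma_3\sigma_4\,(\Lambda x)_{(i,\sigma)}^4.$$

The involution $j\mapsto\bar j=(i,-\sigma)$ preserves $\lambda_j$ and changes the sign of $u_j$, which gives (b).

The space $Z$ is the direct sum of the antisymmetric vectors orthogonal to $L$ and the symmetric vectors orthogonal to $\mathbf 1$. Take any rational basis of the first summand, and a basis of the second made of vectors $\mathbf e_j+\mathbf e_{\bar j}-\mathbf e_l-\mathbf e_{\bar l}$. Rescaling gives (c). □

**Conventions for sections 5 and 6.** An integer quartic form $P$ in $m$ variables, of encoding length $B\ge\max\{m,2\}$, is given. It is regarded as a form on $L$ through $\Lambda$. The constructions depend on a small rational $\varepsilon>0$.

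The symbols $O$, $\Omega$ and $\Theta$ hide positive factors between $2^{-B^C}$ and $2^{B^C}$, where $C$ depends only on the fixed data. These factors do not depend on $\varepsilon$ or on the decision variables. In particular $r=O(1)$. All requirements that $\varepsilon$ be small are therefore met by a value of polynomial encoding length.

## 5 Proportional preferences with economies of scale

**Theorem 5.1.** *Let $f(d)=1+d$, let $F$ be given by (2.1) with $0<|\theta|<1$, and fix rationals $0<I<S$. Under proportional preferences the threshold problem is $\exists\mathbb R$-complete, the optimality problem is $\forall\mathbb R$-complete, and the local optimality problem is $\forall\mathbb R$-hard. This holds whether the locations are free or given, even if all existing facilities have the same level in $[I,S]$.*

Choose a rational $a^0\in(I,S)$ for which $(a^0)^\theta$ is rational, and use it as the unit of attractiveness. The form (2.1) is preserved, so it may be assumed that $I<1<S$. Let $J=[I-1,S-1]$.

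### 5.1 A market whose revenue almost equals the cost

The first step uses moment matching, a classical device in the theory of Chebyshev systems (Karlin and Studden (1966)).

**Lemma 5.2.** *There are rationals $\gamma_1,\dots,\gamma_k\in(0,1)$, with $k\ge5$ and $\gamma_i=i/10$ for $i\le5$, positive rationals $\nu_1,\dots,\nu_k$, and $\kappa>0$, such that*

$$\psi_0(t)=F(1+t)-F(1)-\sum_{i=1}^k\frac{\nu_it}{1+\gamma_it}$$

*vanishes at $0$ with its first five derivatives and satisfies $\psi_0(t)\ge\kappa t^6$ on $J$.*

*Proof.* Let $\mu$ be the measure on $[0,1]$ consisting of an atom $c_1$ at $0$ and a density of total mass $c_2$ proportional to $\gamma^{-\theta}(1-\gamma)^\theta$. This density is integrable because $|\theta|<1$. Its $l$th moment is the rational number $c_2(1-\theta)\cdots(l-\theta)/(l+1)!$. Comparing power series and continuing analytically gives Euler's formula

$$F(1+t)-F(1)=\int\frac t{1+\gamma t}\,d\mu(\gamma),\qquad t>-1.$$

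Call a positive measure $\nu$ on $[0,1]$ *admissible* if its moments of orders $0,\dots,4$ agree with those of $\mu$. For such a measure,

$$\int\frac t{1+\gamma t}\,d(\mu-\nu)=t^6M_\nu(t),\qquad M_\nu(t)=\int\frac{\gamma^5}{1+\gamma t}\,d(\nu-\mu).$$

It suffices to find an admissible $\nu$ of the required finite form with $M_\nu>0$ on the compact set $J$.

Let $\chi\ge0$ be a non-zero smooth function with compact support in $(0,1)$. Scale it so that $\nu=\mu-\chi^{(5)}d\gamma$ still has positive density on $(0,1)$. Five integrations by parts show that $\nu$ is admissible and that

$$M_\nu(t)=120\int\frac{\chi(\gamma)}{(1+\gamma t)^6}\,d\gamma>0.$$

Next consider unit atoms at the five points $i/10$, minus a polynomial density on $[1/3,2/3]$ chosen to cancel their moments of orders $0,\dots,4$. Add a small positive multiple of this signed measure to $\nu$. Admissibility and $M_\nu>0$ are preserved, and $\nu$ now has atoms at the five points.

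Finally, replace the rest of $\nu$ by a weakly close measure with finitely many rational atoms in $(0,1)$ and rational masses. Restore the five moments by changing the masses at the points $i/10$. This is a Vandermonde system, so the changes are small and the resulting masses are rational and positive. Since $\gamma^5/(1+\gamma t)$ is uniformly continuous on $[0,1]\times J$, a close enough approximation keeps $M_\nu>0$. □

These numbers depend only on $F$, $I$ and $S$.

### 5.2 The network

Let $\ell=\varepsilon^{-2}$ and $\Delta=\varepsilon^{-4}$. There are four kinds of nodes.

1. *Sites* $s_1,\dots,s_r$, each with demand $1/\varepsilon$, are joined pairwise by edges of length $\Delta$.
2. A node $x_j$ without demand is joined to $s_j$ by an edge of length $\ell$. It holds an existing facility of level $1$.
3. *Local nodes* $v_{ji}$, $i=1,\dots,k$, are joined to $s_j$ and $x_j$ by edges of lengths $\alpha_i\ell$ and $\alpha_i'\ell$. Here $(\alpha_i,\alpha_i')=(1,\gamma_i/(1-\gamma_i))$ for $i\le5$, and $(\alpha_i,\alpha_i')=(1-\gamma_i,\gamma_i)$ for $i>5$.
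4. *Linking nodes* $v_z^+$ and $v_z^-$, for $z\in\mathcal Z$, are joined to every $s_j$ by an edge of length $\frac{3\Delta}{2(1\pm z_j)}-1$.

Every edge is a shortest path between its ends, since $|\alpha_i-\alpha_i'|\le1\le\alpha_i+\alpha_i'$ and the linking edges have lengths in $[\Delta,2\Delta]$. Moreover, $s_j$ separates $x_j$ and the nodes $v_{ji}$ from the rest of the network.

Until section 5.4, facility $j$ is placed at $s_j$ with level $1+\xi_j$, where $\xi\in J^r$. Write

$$T=\sum_j\xi_j,\qquad\xi=u+\frac Tr\mathbf 1+\zeta,\qquad u\in L,\quad\zeta\in Z.$$

This decomposition is orthogonal.

*Demands at the linking nodes.* By Lemma 4.3(c), $K_v$ has the same value at $v_z^+$ and $v_z^-$. Put $D_z=r+\frac32\Delta K_v$, which lies in $[3r/2,2r]$, and give both nodes the demand $\varepsilon/(D_z-r)$. They lose $\varepsilon/(D_z+T\pm\langle z,\xi\rangle)$, and these denominators are $\Theta(1)$. Together they lose

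$$\frac{2\varepsilon}{D_z+T}+\frac{2\varepsilon\langle z,\xi\rangle^2}{(D_z+T)\big((D_z+T)^2-\langle z,\xi\rangle^2\big)}.$$

Since $\mathcal Z$ is a basis of polynomial encoding length, $\sum_z\langle z,\xi\rangle^2=\Theta(|\zeta|^2)$. The total loss at the linking nodes is therefore

$$\varepsilon G(T)+\Theta(\varepsilon)|\zeta|^2,\qquad G(T)=\sum_{z\in\mathcal Z}\frac2{D_z+T}.\tag{5.1}$$

Also $G(T)=G(0)+G'(0)T+\omega(T)T^2$, where $\omega(T)=\sum_z2/(D_z^2(D_z+T))$. This function satisfies $\omega(T)=\Theta(1)$ and $\omega(T)-\omega(0)=O(|T|)$.

*Demands at the local nodes.* Regard $s_j$ as $v_{j0}$, with $\alpha_0=0$ and $\alpha_0'=\gamma_0=1$. At $v_{ji}$ put $g=1/(1+\alpha_i\ell)$ and $g'=1/(1+\alpha_i\ell+\Delta)$. Then

$$U_v=g+(r-1)g'+(g-g')\xi_j+g'T,\qquad K_v=\frac1{1+\alpha_i'\ell}+\frac{r-1}{1+\alpha_i\ell+\Delta+\ell}.$$

As $\gamma_i=\alpha_i'/(\alpha_i+\alpha_i')$, the lost share is $h_i(\xi_j+\tau_iT)$, where

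$$h_i(s)=\frac{\pi_i}{1+\tilde\gamma_is},\qquad\pi_i=1-\gamma_i+O(\varepsilon^2),\qquad\tilde\gamma_i=\gamma_i+O(\varepsilon^2),\qquad\tau_i=\frac{1+\alpha_i\ell}\Delta=O(\varepsilon^2).$$

These parameters are rational and independent of $j$. The numbers $\tau_1,\dots,\tau_5$ have a common value $\tau$. For small $\varepsilon$, $1+\tilde\gamma_i(t+\tau_iT)\ge I/2$ on the rectangle $t\in J$, $T\in rJ$.

Let $\bar w_i=\nu_i/(\gamma_i(1-\gamma_i))$ for $i\ge1$. Put $w_0=1/\varepsilon$ and $w_i=\bar w_i$ for $i>5$, and define

$$H(t,T)=F(1+t)+\sum_{i=0}^kw_ih_i(t+\tau_iT).$$

The numbers $w_1,\dots,w_5$ are determined by the rational linear equations

$$\partial_tH+r\,\partial_TH+\varepsilon G'(0)=0,\qquad\partial_t^2H=\dots=\partial_t^5H=0\qquad\text{at }(0,0).\tag{5.2}$$

Their matrix is $\big(l!\,\pi_i(-\tilde\gamma_i)^l\big)_{1\le l,i\le5}$, with the first row multiplied by $1+r\tau$. It is a scaled Vandermonde matrix whose inverse is $O(1)$.

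Note that $w_0\pi_0=O(\varepsilon)$. If $w_i=\bar w_i$ for $1\le i\le5$, the first six derivatives of $H(t,0)$ and $\psi_0(t)$ therefore differ by $O(\varepsilon)$ on $J$, and (5.2) holds up to $O(\varepsilon)$. Hence the exact solution is $w_i=\bar w_i+O(\varepsilon)$. By Taylor's theorem and Lemma 5.2, for this solution

$$\psi(t):=H(t,0)-H(0,0)-\partial_tH(0,0)\,t=\psi_0(t)+O(\varepsilon)t^6=\Theta(t^6)\qquad\text{on }J.\tag{5.3}$$

The same Vandermonde matrix gives rationals $w_1^*,\dots,w_5^*=O(1)$ with

$$\sum_{i=1}^5w_i^*\big(h_i(s)-h_i(0)\big)=s^4+O(s^6).$$

Put $w_i^*=0$ for $i>5$. The demand at $v_{ji}$, $i\ge1$, is $w_i+\lambda_jw_i^*$, where the numbers $\lambda_j=O(\varepsilon^2)$ are chosen below. These demands are positive for small $\varepsilon$.

### 5.3 The attractiveness problem

**Proposition 5.3.** *Rationals $\lambda_j=O(\varepsilon^2)$ and $\delta=O(\varepsilon)$ can be computed in polynomial time so that, for all $\xi\in J^r$,*

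$$\Omega(\varepsilon)\,\mathcal N\ \le\ \Phi(\xi)-\Phi(0)-\varepsilon^2P(u)\ \le\ O(1)\,\mathcal N,\tag{5.4}$$

*where $\mathcal N=(T-\delta|\xi|^2)^2+|\zeta|^2+|\xi|^6$.*

*Proof.* Write $H(t,T)=H(t,0)+T\,R(t,T)$, where

$$R(t,T)=\sum_{i=0}^kw_i\tau_i\int_0^1h_i'(t+s\tau_iT)\,ds.$$

The function $R$ and its derivatives up to order four are $O(\varepsilon^2)$. Expanding at $(0,0)$ and summing over $j$ gives

$$\sum_jR(\xi_j,T)=e_0+e_1T+e_2|\xi|^2+e_3\sum_j\xi_j^3+O(\varepsilon^2)\big(T^2+|T||\xi|^2+|\xi|^4\big).\tag{5.5}$$

The $e_l$ are rational and $O(\varepsilon^2)$, and $e_0=r\,\partial_TH(0,0)$. Define

$$e_*=\varepsilon\omega(0)+e_1=\Theta(\varepsilon),\qquad\delta=-\frac{e_2}{2e_*}=O(\varepsilon),\qquad\tilde T=T-\delta|\xi|^2.$$

None of these depends on the $\lambda_j$. Using Lemma 4.3(a), choose the $\lambda_j$ so that

$$\sum_j\lambda_ju_j^4=\varepsilon^2P(u)+e_*\delta^2|u|^4\qquad\text{for }u\in L.\tag{5.6}$$

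They are $O(\varepsilon^2)$, as required.

Since $|\xi|=O(1)$ and $|T|\le|\tilde T|+|\xi|^2$, each of the following quantities is $O(\mathcal N)$:

$$|T|^3,\quad T^2|\xi|^2,\quad|T||\xi|^4,\quad|T\tilde T||\xi|^2,\quad|T||\zeta||\xi|^2,\quad|\zeta||\xi|^3.\tag{5.7}$$

By Lemma 4.3(b), $\sum_j\xi_j^3=O\big((|T|+|\zeta|)|\xi|^2\big)$. After multiplication by $T$, the last two terms of (5.5) are thus $O(\varepsilon^2)\mathcal N$. The terms of $\Phi$ linear in $\xi$ cancel by (5.2). With (5.1) and (5.3), this yields

$$\begin{aligned}\Phi(\xi)-\Phi(0)={}&\Theta(|\xi|^6)+\Theta(\varepsilon)|\zeta|^2+\Big[(\varepsilon\omega(T)+e_1)T^2+e_2T|\xi|^2\Big]\\&+\sum_j\lambda_j(\xi_j+\tau T)^4+O(\varepsilon^2)\mathcal N.\end{aligned}\tag{5.8}$$

Completing the square, the bracket equals

$$(\varepsilon\omega(T)+e_1)\tilde T^2-e_*\delta^2|\xi|^4+\varepsilon\delta\big(\omega(T)-\omega(0)\big)(T+\tilde T)|\xi|^2.$$

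The last term is $O(\varepsilon^2)\mathcal N$ by (5.7). Also $|\xi|^2=|u|^2+T^2/r+|\zeta|^2$, so $|\xi|^4=|u|^4+O(\mathcal N)$. Hence the bracket is

$$\Theta(\varepsilon)\tilde T^2-e_*\delta^2|u|^4+O(\varepsilon^2)\mathcal N.$$

Next expand $(\xi_j+\tau T)^4=\big(u_j+(\tau+1/r)T+\zeta_j\big)^4$. The term in $T\sum_j\lambda_ju_j^3$ vanishes by Lemma 4.3(b), and therefore

$$\sum_j\lambda_j(\xi_j+\tau T)^4=\sum_j\lambda_ju_j^4+O(\varepsilon^2)\big(T^2|\xi|^2+|\zeta||\xi|^3\big).$$

Substituting in (5.8) and using (5.6) and (5.7),

$$\Phi(\xi)-\Phi(0)=\varepsilon^2P(u)+\Theta(|\xi|^6)+\Theta(\varepsilon)\big(\tilde T^2+|\zeta|^2\big)+O(\varepsilon^2)\mathcal N.$$

For small $\varepsilon$ this gives (5.4). □

### 5.4 The location-attractiveness problem

*Proof of Theorem 5.1.* Call the solution with one facility of level $1$ at each site the *reference solution*. Its profit is rational and is taken as the threshold. The instance is computed in polynomial time.

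Suppose that $P(u_0)<0$ for some $u_0\in L$. Along the curve

$$\xi(t)=tu_0+\frac{\delta t^2|u_0|^2}r\mathbf 1$$

one has $\zeta=0$ and $T-\delta|\xi|^2=-\delta T^2/r$, so $\mathcal N/t^4\to0$ as $t\to0$. By (5.4), $\Phi(\xi(t))<\Phi(0)$ for all small $t\ne0$. The reference solution is then not even locally optimal.

Suppose instead that $P\ge0$. By (5.4) the reference solution is optimal for the given locations. If the locations are free, Proposition 3.1 allows all facilities to be moved to nodes. If a site $s_j$ is then unoccupied, every new facility is at distance $\Omega(\ell)$ from it. In that case $U_{s_j}=O(1/\ell)$, while $K_{s_j}\ge1/(1+\ell)$, so the loss at $s_j$ alone is $\Omega(1/\varepsilon)$. This exceeds $\Phi(0)=O(1)$. Hence any nodal solution as good as the reference solution occupies all $r$ sites, and the reference solution is globally optimal.

Lemma 4.2 gives the hardness statements. Membership was shown in section 2. □

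**Corollary 5.4.** *Under the hypotheses of Theorem 5.1, with the unit chosen so that $I<1<S$, there is for every $n\ge3$ an instance of size polynomial in $n$ with the following property. Every optimal solution has a level $a_j$ that is not a root of any non-zero integer polynomial whose degree and coefficient length in bits are both at most $2^{n-2}-1$.*

*Proof.* Let $P$ be the homogenization of $C_n$. It takes a negative value, and $P(u)\ge-2^{-2^n}|u|^4$. Take an optimal solution and move its facilities to nodes, keeping their levels. As above, they occupy the sites, and $\Phi(\xi)<\Phi(0)$. By (5.4),

$$\Omega(\varepsilon)|\xi|^6<\varepsilon^22^{-2^n}|\xi|^4.$$

So $0<|a_j-1|<2^{-2^{n-1}}$ for some $j$.

Suppose that $a_j$ is a root of a non-zero integer polynomial with degree and coefficient length at most $M$. Then $a_j-1$ is a non-zero root of one whose coefficients are at most $2^{2M+1}$ in absolute value. Cauchy's bound gives $|a_j-1|\ge2^{-2M-2}$, and hence $M>2^{n-2}-1$. □

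## 6 Proportional preferences with a non-concave distance function

In this section all new facilities have level $1$, and their constant cost is omitted from $\Phi$.

**Theorem 6.1.** *Fix a rational $\beta>1$ and let $f(d)=(1+d)^\beta$. Suppose that the new facilities have level $1$ and that the existing facilities have rational levels in $(0,1]$ given in the input. Under proportional preferences the threshold problem is $\exists\mathbb R$-complete, the optimality problem is $\forall\mathbb R$-complete, and the local optimality problem is $\forall\mathbb R$-hard.*

Let $q$ be the denominator of $\beta$. Call a number *regular* if it is the $q$th power of a positive rational. Regular numbers are dense in $(0,\infty)$ and have rational $\beta$th powers. By a change in the unit of length, $f$ may be replaced by $f(d)=(\rho+d)^\beta$ for any rational $\rho>0$.

### 6.1 Two lemmas

**Lemma 6.2.** *Consider a network with rational lengths and $n$ demand nodes at mutual distances at least $d_0>0$, and prescribe positive rationals $K_v$ at these nodes. Let $\rho$ be below a suitable bound, of polynomial encoding length, depending only on $n$, $d_0$ and the $K_v$. Then nodes, edges and existing facilities with rational levels in $(0,1]$ can be added in polynomial time so that:*

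*(a) the existing facilities exert total attraction exactly $K_v$ on each demand node $v$;*

*(b) the old distances are unchanged, and each new point can be replaced by an old point at least as close to every demand node.*

*Proof.* For each demand node $v$, list the demand nodes as $v_1=v,v_2,\dots,v_n$ by increasing distance from $v$. Add a node $x_v$ and join it to $v_i$ by an edge of length $d(v,v_i)+o_i$. The offsets $\rho>o_1>\dots>o_n>0$ are chosen so that $\rho$ plus each length is regular.

Map each new edge onto an old shortest path from $v$ to $v_i$, and keep the old points fixed. This map does not increase distances, which proves (b).

A path from $x_v$ to $v_i$ that begins with the edge to $v_l$ has length at least $d(v,v_l)+o_l+d(v_l,v_i)$. This is at least $d(v,v_i)+o_l$ if $l<i$, and at least $d(v,v_i)+d_0$ if $l>i$. So for $\rho\le d_0$ the new edges are shortest paths.

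The matrix $\big(1/f(d(v',x_v))\big)_{v',v}$ is therefore rational. Its diagonal entries are at least $(2\rho)^{-\beta}$ and its other entries are at most $d_0^{-\beta}$. For small $\rho$, the system $\sum_vb_v/f(d(v',x_v))=K_{v'}$ has a rational solution with $0<b_v\le1$. Place a facility of level $b_v$ at $x_v$. □

**Lemma 6.3.** *Let $\phi_K(d)=Kd^\beta/(1+Kd^\beta)$. There are finitely many pairs $(K_i,d_i)$, with $K_i>0$ rational and $d_i$ regular, such that every vector of $\mathbb R^3$ is a combination with positive coefficients of the vectors*

$$\mathbf g_i=\Big(\frac{\phi_{K_i}''(d_i)}{2!},\ \frac{\phi_{K_i}^{(4)}(d_i)}{4!},\ \frac{\phi_{K_i}^{(6)}(d_i)}{6!}\Big).$$

*Proof.* Write $\phi=\phi_1$, so that $\phi_K(d)=\phi(sd)$ with $s=K^{1/\beta}$. Suppose that the vectors obtained from all $K,d>0$ lie in a closed half-space through the origin. Then, for some $(m_2,m_4,m_6)\ne0$,

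$$m_2s^2\phi''(x)+m_4s^4\phi^{(4)}(x)+m_6s^6\phi^{(6)}(x)\ge0\qquad\text{for all }s,x>0.$$

Letting $s\to\infty$ shows that one of $\phi'',\phi^{(4)},\phi^{(6)}$ does not change sign. All derivatives of $\phi$ tend to zero at infinity, so repeated integration shows that $\phi''$ does not change sign. This is false, because $\phi'$ is positive and tends to zero both at infinity and, since $\beta>1$, at $0$.

Hence the vectors generate $\mathbb R^3$ as a convex cone. Finitely many of them do so, and they continue to do so after a small perturbation of $K_i$ and $d_i$. The negative of their sum lies in the cone, so all coefficients can be made positive. □

### 6.2 The network

Let $\varepsilon$ be regular. Put $R=\varepsilon^{-2}$ and $\Delta=\varepsilon^{-c}$, where $c$ is a fixed integer with $c(\beta-1)\ge2\beta+4$. Then

$$R/\Delta\le\varepsilon,\qquad R^{2+\beta}\Delta^{1-\beta}\le1.\tag{6.1}$$

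The number $\rho$ is chosen after $\varepsilon$, as in Lemma 6.2 and with $\rho\le\varepsilon$.

Take disjoint edges $E_1,\dots,E_r$ of length $2\varepsilon$, with coordinates $t_j\in[-\varepsilon,\varepsilon]$. A demand node $v$ is specified by signs $\sigma\in\{\pm1\}^r$, numbers $d_{v1},\dots,d_{vr}$, and the values $K_v$ and $w(v)$. For each $j$ it is joined to the end $t_j=-\sigma_j\varepsilon$ of $E_j$ by an edge of length $d_{vj}-\varepsilon-\rho$. Demand nodes come in *mirror pairs*, with signs $\sigma$ and $-\sigma$ and otherwise equal data. There are three kinds.

1. *Local nodes.* For each $j$ and each index $i$ of Lemma 6.3 there is one pair with $\sigma=\pm\mathbf 1$, $d_{vj}=d_i$, $d_{vl}=\Delta$ for $l\ne j$, and $K_v=K_i$. Each node has demand $w_{ji}$.
2. *Anchors.* For each $j$ there are two pairs with $\sigma=\pm\mathbf 1$, $d_{vj}=R$, $d_{vl}=\Delta$ for $l\ne j$, and $K_v=\Delta^{-\beta}$. Each node has demand $\varepsilon R^{2-\beta}\Delta^\beta$.
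3. *Linking nodes.* For each $j<l$ and each sign $\pm$, take $r$ columns of a Sylvester–Hadamard matrix of order less than $2r$, and replace column $l$ by $\pm$ column $j$. Each row $\sigma$ gives a pair with $d_{v1}=\dots=d_{vr}=\Delta$ and $K_v=\Delta^{-\beta}$. The nodes of this group share a total demand $w_{jl}^\pm$ equally.

Within a linking group, the average of $\sigma_{j'}\sigma_{l'}$, for $j'<l'$, is $\pm1$ if $(j',l')=(j,l)$ and zero otherwise.

Passing from one edge $E_j$ to another takes length at least $\Delta+\min_id_i-4\varepsilon$. So the direct routes from demand nodes to these edges are shortest. The values $K_v$ are realized by Lemma 6.2. With one facility on each $E_j$, the loss is

$$\Phi(t)=\sum_vw(v)\frac{K_v}{K_v+\sum_j(d_{vj}+\sigma_jt_j)^{-\beta}},\qquad t\in[-\varepsilon,\varepsilon]^r,$$

where $\sigma$ depends on $v$. This function is even and does not depend on $\rho$. Let $\Pi$ be the orthogonal projection onto $L^\perp$.

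**Proposition 6.4.** *Rational demands $w_{ji},w_{jl}^\pm=\Theta(1)$ can be computed in polynomial time so that, for all $t\in[-\varepsilon,\varepsilon]^r$,*

$$\Phi(t)-\Phi(0)=\Delta^{-2}P(t-\Pi t)+\Theta\big(\Delta^{-2}|\Pi t|^2+|t|^6\big).\tag{6.2}$$

*Proof.* Consider the derivatives of orders $2$ to $8$ on the cube, for each kind of node.

The share lost at a local node of $E_j$ has derivatives in $t_j$ within $O(\varepsilon)$ of those of $\phi_{K_i}(d_i\pm t_j)$. Any derivative involving another variable is $O(\Delta^{-\beta-1})=O(\varepsilon\Delta^{-2})$.

The demand lost at an anchor of $E_j$ is

$$\frac{\varepsilon R^2}{(1\pm t_j/R)^{-\beta}+(R/\Delta)^\beta\big(1+\sum_{l\ne j}(1\pm t_l/\Delta)^{-\beta}\big)}.$$

Its derivatives in $t_j$ alone are $O(\varepsilon)$. Those involving another variable are $O(\varepsilon R^{2+\beta}\Delta^{-\beta-1})$, which is $O(\varepsilon\Delta^{-2})$ by (6.1).

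The share lost at a linking node is $\big(1+\sum_j(1+\sigma_jt_j/\Delta)^{-\beta}\big)^{-1}$. Its derivatives are $O(\Delta^{-2})$. For $j<l$, its Taylor coefficient of $t_jt_l$ is $2\beta^2\sigma_j\sigma_l/((1+r)^3\Delta^2)$.

Let $\Phi_2,\Phi_4,\Phi_6$ be the homogeneous Taylor terms of $\Phi$ at $0$. Let $\Psi$ be the sum of the monomials of $\Phi_4$ that involve at least two variables. Impose the following conditions, which are rational linear equations in the unknown demands:

(i) $\Phi_2(t)=\Delta^{-2}|\Pi t|^2$;

(ii) the coefficient of $t_j^4$ is $\lambda_j(\Delta^{-2}P-\Psi|_L)$ for each $j$;

(iii) the coefficient of $t_j^6$ is $1$ for each $j$.

Multiply the equations for the mixed monomials in (i) by $\Delta^2$. By the preceding estimates, every coefficient and right-hand side is then within $O(\varepsilon)$ of the corresponding one in the system

$$2\sum_iw_{ji}\mathbf g_i=(0,0,1),\qquad\frac{2\beta^2}{(1+r)^3}\big(w_{jl}^+-w_{jl}^-\big)=2\Pi_{jl}.$$

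This system does not depend on $\varepsilon$. By Lemma 6.3 it has full row rank, a basis whose inverse is $O(1)$, and a positive rational solution with entries $\Theta(1)$. Keep the non-basic unknowns at these values and solve (i)–(iii) for the basic ones. They change by $O(\varepsilon)$, so they remain $\Theta(1)$.

For these demands $\Phi_4$ has coefficients $O(\Delta^{-2})$, and it equals $\Delta^{-2}P$ on $L$. Thus

$$\Phi_4(t)=\Delta^{-2}P(t-\Pi t)+O(\Delta^{-2})|\Pi t||t|^3,$$

and the error is $O(\Delta^{-1})\big(\Delta^{-2}|\Pi t|^2+|t|^6\big)$. Moreover $\Phi_6=\sum_jt_j^6+O(\varepsilon)|t|^6$. Since $\Phi$ is even, the Taylor remainder is $O(|t|^8)=O(\varepsilon)|t|^6$. Adding these terms gives (6.2). □

### 6.3 The location problem

*Proof of Theorem 6.1.* It is first shown that some optimal solution has one facility on each $E_j$. By Lemma 6.2(b), take an optimal solution that uses none of the points added by that lemma.

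Its loss is at most $\Phi(0)=O(\varepsilon R^2)$. An anchor $v$ loses $\varepsilon R^{2-\beta}/(\Delta^{-\beta}+U_v)$, so $U_v=\Omega(R^{-\beta})$. Hence there is a facility within distance $O(R)$ of each $E_j$. These edges are at least $\Delta$ apart. After renumbering, $y_j$ is therefore within $O(R)$ of $E_j$ for every $j$.

Suppose that $y_j$ is at distance $s>0$ from $E_j$, and move it to the nearest point $y'$ of $E_j$. The points within distance $\Delta/3$ of $E_j$ form a tree, and each branch attached to $E_j$ contains at most one anchor. The move therefore brings the facility closer by $s$ to at least three of the four anchors of $E_j$, and takes it at most $s$ farther from the fourth. For each of them $\rho+d(v,y')=R\pm\varepsilon$. Summing over the four anchors, the convexity of $f$ gives

$$\sum_v\big[f(d(v,y_j))-f(d(v,y'))\big]\ge\beta s\big[3(R-\varepsilon)^{\beta-1}-(R+\varepsilon)^{\beta-1}\big]\ge sR^{\beta-1}.$$

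Each of these anchors loses $\varepsilon R^{2-\beta}\varphi/(1+\eta\varphi)$, where $\varphi=f(d(v,y_j))=O(R^\beta)$, and $\eta=O(\Delta^{-\beta})$ is unaffected by the move. The derivative of $\varphi/(1+\eta\varphi)$ with respect to $\varphi$ is $1-O(\varepsilon)$, and each $\varphi$ changes by $O(sR^{\beta-1})$. The loss at these four nodes thus decreases by $\Omega(\varepsilon Rs)=\Omega(s/\varepsilon)$.

During the move, the loss at any other anchor changes at rate $O(\varepsilon R^{2+\beta}\Delta^{-\beta-1})=O(1)$. At each remaining node the demand is $O(1)$, and the lost share changes at rate at most $\max\phi_{K_v}'=K_v^{1/\beta}\max\phi'=O(1)$. All these losses together increase by $O(s)$. For small $\varepsilon$ the move is an improvement, which is a contradiction.

Now take the solution $t=0$ as the reference solution, and its rational profit as the threshold. If $P\ge0$, it is optimal by (6.2). If $P(u_0)<0$ for some $u_0\in L$, then (6.2) shows that all small non-zero multiples of $u_0$ are better. Lemma 4.2 and section 2 complete the proof. □

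## 7 Conclusions

For proportional preferences, the possibility of discretizing the medianoid problem depends on the shape of the cost and distance functions. With $f(d)=1+d$ and a pure power cost, strong economies of scale ($\theta\le-1$) reduce the attractiveness decision to two levels, and convex costs ($\theta\ge1$) make it a concave maximization. For every non-zero rational exponent in between, the problem is as hard as solving general systems of polynomial equations over the reals. Likewise, for the functions $(1+d)^\beta$ with rational $\beta$, the location problem becomes $\exists\mathbb R$-complete as soon as the concavity required for node optimality is lost.

These results concern exact solutions. They do not exclude the approximate solutions produced by branch and bound, and the profit differences in the reductions can be doubly exponentially small. The constructions use unbounded $r$ and $p$ and edge lengths of exponential magnitude, and Theorem 6.1 also uses existing facilities of very small attractiveness.

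It remains open whether the theorems hold on trees, with a single existing facility, or with polynomially bounded data. The exact complexity of the joint problem with convex costs, and that of the leader's problem with variable attractiveness, are also left open.

## References

Aboolian R., Berman O. and Krass D. (2007). Competitive Facility Location and Design Problem. *European Journal of Operational Research* 182, 40-62.

Abrahamsen M., Adamaszek A. and Miltzow T. (2022). The Art Gallery Problem is ∃ℝ-Complete. *Journal of the ACM* 69, Article 4.

Blanquero R., Carrizosa E., G.-Tóth B. and Nogales-Gómez A. (2016). p-Facility Huff Location Problem on Networks. *European Journal of Operational Research* 255, 34-42.

Hakimi S.L. (1964). Optimum Locations of Switching Centers and the Absolute Centers and Medians of a Graph. *Operations Research* 12, 450-459.

Hakimi S.L. (1983). On Locating New Facilities in a Competitive Environment. *European Journal of Operational Research* 12, 29-35.

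Hakimi S.L. (1990). Locations with Spatial Interactions: Competitive Locations and Games. In: Mirchandani P.B. and Francis R.L. (eds.), *Discrete Location Theory.* John Wiley, 439-478.

He Z., Cheng T.C.E. and Dong J. (2026). When Is Heterogeneous Distance-Decay Facility Location Tractable? A Structural Classification, Exact Methods, and a Real-World Study. arXiv:2607.16764.

Hooker J.N., Garfinkel R.S. and Chen C.K. (1991). Finite Dominating Sets for Network Location Problems. *Operations Research* 39, 100-118.

Huff D.L. (1964). Defining and Estimating a Trading Area. *Journal of Marketing* 28, 34-38.

Jeronimo G., Perrucci D. and Tsigaridas E. (2013). On the Minimum of a Polynomial Function on a Basic Closed Semialgebraic Set and Applications. *SIAM Journal on Optimization* 23, 241-255.

Karlin S. and Studden W.J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience.

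Küçükaydın H., Aras N. and Altınel İ.K. (2011). A Discrete Competitive Facility Location Model with Variable Attractiveness. *Journal of the Operational Research Society* 62, 1726-1741.

Murty K.G. and Kabadi S.N. (1987). Some NP-Complete Problems in Quadratic and Nonlinear Programming. *Mathematical Programming* 39, 117-129.

Peeters P.H. and Plastria F. (1998). Discretization Results for the Huff and Pareto-Huff Competitive Location Models on Networks. *Top* 6, 247-260.

Plastria F. and Carrizosa E. (2004). Optimal Location and Design of a Competitive Facility. *Mathematical Programming* 100, 247-265.

Schaefer M., Cardinal J. and Miltzow T. (2024). The Existential Theory of the Reals as a Complexity Class: A Compendium. arXiv:2407.18006.

Schaefer M. and Štefankovič D. (2017). Fixed Points, Nash Equilibria, and the Existential Theory of the Reals. *Theory of Computing Systems* 60, 172-193.

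Suárez-Vega R., Santos-Peñate D.R. and Dorta-González P. (2004). Discretization and Resolution of the $(r|X_p)$-Medianoid Problem Involving Quality Criteria. *Top* 12, 111-133.
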